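# A Short Proof of the Accuracy and Linear–Log-Cubed Complexity of the Superpixel Fast Hough Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The $FHT2SP$ algorithm of Kazimirov and Nikolaev computes the Hough transform of an arbitrary $w\times h$ image. For fixed $\lambda\in(0,1]$ and a suitable square superpixel, it uses $\mathcal O(wh\ln^3 w)$ additions and approximates lines with error below $\lambda+\frac12$. The existing proof rests on a bound for dyadic patterns, obtained by a long case analysis or from the spectrum of a circulant matrix. It also uses an extension of that bound to arbitrary widths and estimates of the Lambert $W$ function. We give a short, self-contained proof for the same algorithm with the same superpixel size. The dyadic bound follows by summing one linear inequality around a cycle, and a single induction handles all other widths. The accuracy bound holds for any superpixel of odd width, with the central column filled, whose height does not exceed its width. For taller superpixels the original statement can fail, and we prove it after correcting one step of the algorithm.

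**Keywords:** fast Hough transform; Brady–Yong algorithm; dyadic patterns; superpixel; orthotropic error.

## 1. Introduction

The Hough transform (HT) assigns to each line the sum of the pixels along a discrete approximation of it, called a pattern. It originated in the analysis of particle tracks [1] and is now a standard tool of image processing and tomography.

An HT algorithm is judged by the number of additions it performs and by its orthotropic error, the largest vertical distance between a pattern and its line. The Brady–Yong algorithm [2] and its extension $FHT2DT$ to arbitrary sizes [3, 4] need $\mathcal O(wh\ln w)$ additions, but their error grows logarithmically with $w$. Kazimirov and Nikolaev [5] obtained bounded error at nearly the same cost. Their $FHT2SP$ algorithm replaces each pixel by a $\widehat w\times\widehat h$ superpixel and runs $FHT2DT$ on the enlarged image. Their main result is that, for $0<\lambda\le1$, the smallest odd square superpixel satisfying

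$$2\log_2(w\widehat w)+13<12\lambda\widehat h \tag{1}$$

gives error below $\lambda+\frac12$ with $\mathcal O(wh\ln^3w)$ additions.

In this work we prove this result directly from the definition of the algorithm, keeping condition (1) and citing no estimate. The main simplification is in Lemma 1. The error of a dyadic pattern of width $2^q$ is the sum of some of the steps of a closed walk, so it is at most half the length of that walk. Consecutive steps satisfy $2|d_j|+|d_{j+1}|\le1$, so the length is at most $q/3$.

The accuracy theorem of [5] is also stated for non-square superpixels with odd sides. We prove it as stated when $\widehat h\le\widehat w$. When $\widehat h>\widehat w$ it can fail, because the algorithm reduces a slope modulo the image width (Section 5). We prove it in that case with the reduction removed.

## 2. Related work

Superpixels are due to Brady [6, Section 3.4], who used square ones with power-of-two sides. The algorithms $ASD2$ [7] and $KHM$ [8] attain error $\frac12$, with cost bounds $\mathcal O(n^{8/3})$ and $\mathcal O(n^3/\ln n)$ on $n\times n$ images.

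The proof in [5] quotes the error bound $\frac16\log_2n+\frac7{12}$ for $FHT2DT$ of width $n$ [4]. Such bounds are derived by cutting a pattern into dyadic pieces and following the displacement of their endpoints [3]. Our Lemma 2 condenses this idea into one induction, at the price of a larger additive constant.

The hard ingredient is the bound $q/6$ for dyadic patterns. Karpenko and Ershov [9] proved it by exchange arguments that exclude, one family after another, the bit strings that cannot be extremal. Smirnov and Karpenko [10] gave the simplest earlier proof that we know. They optimize over the slope, rewrite the result as a quadratic form on a cube, relax the cube to a sphere, and minimize over the eigenvalues of a circulant matrix.

The expansion of the error in terms of periodic binary fractions, which we rederive below, is used in both papers. The fact that its steps sum to zero appears in [10], where it serves to compute a mean and a variance. Our linear inequality is the one behind Kahane's evaluation of the maximum of the Takagi function [11]; see [12, Theorem 3.1]. Sums of the same kind are studied in discrepancy theory [13]. Our contribution is to observe that these facts together remove the need for any optimization.

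## 3. Algorithm description

Write $\mathbb Z_n=\{0,\dots,n-1\}$, and let $[y]$ be an integer nearest to $y$, with any fixed rule for ties. An image is a map $I$ from $\mathbb Z_w\times\mathbb Z_h$ to a commutative monoid. We assume $w\ge2$, since a single column is its own transform. Lines extend cyclically in the vertical direction. We therefore treat patterns as integer-valued functions, and reduce a row index modulo the height only when reading an array.

**The $FHT2DT$ algorithm [3].** Split the width $n\ge2$ as $n=a+b$, where $a$ is the largest power of two less than $n$. Thus $1\le b\le a$. For $t\in\mathbb Z_n$ put

$$t_L=\left[\frac{t(a-1)}{n-1}\right],\qquad t_R=\left[\frac{t(b-1)}{n-1}\right].$$

The algorithm computes the transforms $J_L$ and $J_R$ of the first $a$ and the last $b$ columns recursively. It merges them by $J(t,s)=J_L(t_L,s)+J_R(t_R,s+t-t_R)$. Hence $J(t,s)$ is the sum along $s+P_{n,t}$, where $P_{1,0}(0)=0$ and

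$$P_{n,t}(x)=\begin{cases}P_{a,t_L}(x),&0\le x<a,\\ t-t_R+P_{b,t_R}(x-a),&a\le x<n.\end{cases} \tag{2}$$

The pattern $P_{n,t}$ approximates the line $l_{n,t}(x)=tx/(n-1)$. It is called dyadic when $n$ is a power of two.

**The $FHT2SP$ algorithm [5].** Let $\widehat w$ be odd, and let $\widehat n=(\widehat w-1)/2$ index the central column of a superpixel. Put $W=w\widehat w$ and $H=h\widehat h$.

1. Form the $W\times H$ image $\widehat I$ with $\widehat I(x\widehat w+\widehat n,Y)=I(x,\lfloor Y/\widehat h\rfloor)$ and zeros in all other columns.
2. Compute its transform $\widehat J$ by $FHT2DT$.
3. For $(t,s)\in\mathbb Z_w\times\mathbb Z_h$, rescale the line $l(x)=s+tx/(w-1)$ and round its endpoints:

$$\widehat y(X)=\widehat h\;l\!\left(\frac{X-\widehat n}{\widehat w}\right)+\frac{\widehat h-1}2,\qquad \widehat s=[\widehat y(0)],\qquad \widehat t=[\widehat y(W-1)]-\widehat s. \tag{3}$$

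4. Output $J(t,s)=\widehat J(\widehat t\bmod W,\ \widehat s\bmod H)$.

If $\widehat h\le\widehat w$, the reduction of $\widehat t$ in step 4 has no effect. Indeed, $\widehat y$ has slope $\rho\in[0,1]$ and $0\le\widehat t\le\rho(W-1)+1$, so $\widehat t<W$ when $\rho<1$. When $\rho=1$ we have $\widehat y(X)=\widehat hs+X$ and $\widehat t=W-1$.

If $\widehat h>\widehat w$, then $\widehat t\ge W$ is possible. For such slopes we define an *unreduced variant* of step 4. Write $\widehat t=m(W-1)+r$ with $0\le r<W-1$, and sum along $\widehat s+P_{W,\widehat t}$, where $P_{W,\widehat t}(X):=mX+P_{W,r}(X)$. This sum is the entry $(r,\widehat s)$ of $FHT2DT$ applied to the sheared image $\widehat I(X,Y+mX)$. Note that $P_{W,\widehat t}-l_{W,\widehat t}=P_{W,r}-l_{W,r}$.

In both cases $J(t,s)$ is the sum of $I$ along the discrete line

$$P_{SP}(x)=\left\lfloor\frac{\widehat s+P_{W,\widehat t}(x\widehat w+\widehat n)}{\widehat h}\right\rfloor,\qquad x\in\mathbb Z_w. \tag{4}$$

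The orthotropic error $\mathcal E_{SP}$ is the maximum of $|P_{SP}(x)-l(x)|$ over $t$, $s$ and $x$.

## 4. Theoretical analysis of complexity and accuracy

### 4.1 Accuracy

**Lemma 1.** *If $n=2^q$ with $q\ge1$, then $|P_{n,t}(x)-l_{n,t}(x)|\le q/6$ for all $t,x\in\mathbb Z_n$.*

*Proof.* Here $a=b=n/2$, and $t_L=t_R$ is the rounding of $\frac t2-\frac t{2(n-1)}$. The subtracted term lies in $[0,\frac12)$ for even $t$ and in $(0,\frac12]$ for odd $t$. So $t_L=t_R=\lfloor t/2\rfloor$.

Put $t_j=\lfloor t/2^j\rfloor$, and let $\beta_0,\dots,\beta_{q-1}$ be the binary digits of $x$, most significant first. Unrolling (2) gives

$$P_{n,t}(x)=\sum_{j=0}^{q-1}\beta_j(t_j-t_{j+1}).$$

Extend the digits with period $q$, and let $u_j=0.\beta_j\beta_{j+1}\ldots\in[0,1]$ in binary. Then $u_0=u_q=x/(n-1)$ and $2u_j=\beta_j+u_{j+1}$. The steps $d_j=u_{j+1}-u_j$ of this closed walk sum to zero over a period, and they satisfy

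$$d_j=u_j-\beta_j,\qquad 2d_j=u_{j+1}-\beta_j. \tag{5}$$

Since $t_q=0$, we have $l_{n,t}(x)=t_0u_0=\sum_{j<q}(t_ju_j-t_{j+1}u_{j+1})$. Subtracting the pattern and using (5),

$$l_{n,t}(x)-P_{n,t}(x)=\sum_{j=0}^{q-1}\bigl(t_j(u_j-\beta_j)-t_{j+1}(u_{j+1}-\beta_j)\bigr)=\sum_{j=0}^{q-1}(t_j-2t_{j+1})\,d_j .$$

Each coefficient $t_j-2t_{j+1}$ is $0$ or $1$. As the steps sum to zero, we may subtract $\frac12$ from every coefficient. The error is therefore at most $\frac12\sum_{j<q}|d_j|$ in absolute value.

By (5), $|d_{j+1}|$ is the distance from $u_{j+1}$ to its leading digit, which is $\min(u_{j+1},1-u_{j+1})$. Also by (5), $2|d_j|\le\max(u_{j+1},1-u_{j+1})$. Hence

$$2|d_j|+|d_{j+1}|\le1. \tag{6}$$

Summing (6) over a period gives $3\sum_{j<q}|d_j|\le q$. ∎

**Lemma 2.** *For all $n\ge2$ and $t,x\in\mathbb Z_n$,*

$$|P_{n,t}(x)-l_{n,t}(x)|\le\frac{\log_2n}6+\frac x{n-1}.$$

*Proof.* We use induction on $n$. Lemma 1 covers powers of two. For any other $n$ we have $b<a$, so $2(b-1)\le n-1\le2(a-1)$.

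Let $x<a$. The lines $l_{n,t}$ and $l_{a,t_L}$ agree at $0$ and differ by at most $\frac12$ at $a-1$. At $x$ they therefore differ by at most $\frac x{2(a-1)}\le\frac x{n-1}$. By Lemma 1, the pattern is within $\frac16\log_2a$ of $l_{a,t_L}$.

Let $x\ge a$. If $b=1$, then $x=n-1$, and the pattern and the line both equal $t$. Otherwise put $v=\frac{n-1-x}{b-1}$. By (2) and the induction hypothesis, $P_{n,t}(x)$ is within $\frac16\log_2b+1-v$ of $t-vt_R$. The latter is within $v/2$ of $t-v\frac{t(b-1)}{n-1}=l_{n,t}(x)$. Finally, $1-\frac v2\le1-\frac{n-1-x}{n-1}=\frac x{n-1}$. ∎

The next theorem gives [5, Theorem 4.1], with the correction described above for $\widehat h>\widehat w$.

**Theorem 1.** *Let $w\ge2$, let $\widehat w$ be odd, and let $\widehat n=(\widehat w-1)/2$. Suppose that $\widehat h\le\widehat w$, or that the unreduced variant is used. Then*

$$\mathcal E_{SP}\le\frac12+\frac{2\log_2(w\widehat w)+12}{12\,\widehat h}.$$

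*In particular, condition (1) implies $\mathcal E_{SP}<\lambda+\frac12$.*

*Proof.* Fix $t,s,x$, and put $X=x\widehat w+\widehat n$ and $Y=\widehat s+P_{W,\widehat t}(X)$. The line $\widehat s+l_{W,\widehat t}$ is within $\frac12$ of $\widehat y$ at both ends of $[0,W-1]$, hence also at $X$. By Lemma 2 and (3),

$$\Bigl|Y-\widehat h\,l(x)-\frac{\widehat h-1}2\Bigr|=|Y-\widehat y(X)|\le\frac{\log_2W}6+\frac32 .$$

By (4), $Y-\widehat hP_{SP}(x)$ lies between $0$ and $\widehat h-1$, so

$$\Bigl|Y-\widehat hP_{SP}(x)-\frac{\widehat h-1}2\Bigr|\le\frac{\widehat h-1}2 .$$

The triangle inequality gives $\widehat h\,|P_{SP}(x)-l(x)|\le\frac{\widehat h}2+\frac{\log_2W}6+1$. ∎

### 4.2 Computational complexity

As in [5], we count additions of pixel values and exclude index calculations. This subsection concerns the algorithm in steps 1–4, which calls $FHT2DT$ once. A merge of width $n$ costs $n$ additions per row, so the total is

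$$T_{SP}=H\,c(W),\qquad\text{where } c(1)=0,\quad c(n)=n+c(a)+c(b).$$

Each column takes part in at most $\lceil\log_2n\rceil$ merges, and in exactly that many when $n$ is a power of two. Therefore

$$c(n)\le n\lceil\log_2n\rceil,\qquad c(2^k)=k2^k. \tag{7}$$

The main result needs only (7). For completeness we first recover the sharp constant of [5, Theorem 4.2]. The reduction to widths $2^k+1$ follows [3].

**Theorem 2.** *Let $\gamma=\frac{81}{17\log_217}=1.1656\ldots$ Then $T_{SP}\le\gamma\,WH\log_2W$, with equality for $W=17$.*

*Proof.* We show $c(n)\le\gamma n\log_2n$ by induction, the case $n=1$ being trivial. With $a=2^k$, it suffices that

$$F(b)=\gamma\bigl((a+b)\log_2(a+b)-b\log_2b\bigr)-(a+b)-ka\ge0\quad\text{for }1\le b\le a.$$

On this interval $F'(b)=\gamma\log_2(1+a/b)-1>0$. So we need only $F(1)\ge0$, that is,

$$r_k:=\frac{(k+1)2^k+1}{(2^k+1)\log_2(2^k+1)}\le\gamma .$$

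For $k\ge7$ we have $r_k\le\frac{k+1}k\le\frac87<\gamma$. For $k=0,1,2,3,5,6$ the values are at most $1,\ 1.052,\ 1.120,\ 1.157,\ 1.160,\ 1.148$. Finally, $r_4=\gamma$ and $c(17)=81$. ∎

We now prove the main result, [5, Theorem 4.3] together with its accuracy guarantee. The dependence on $\lambda$ is explicit.

**Theorem 3.** *Let $w\ge2$, $h\ge1$ and $0<\lambda\le1$. Let $\widehat w=\widehat h$ be the smallest positive odd integer satisfying (1), and let $\widehat n=(\widehat w-1)/2$. Then*

$$\mathcal E_{SP}<\lambda+\frac12,\qquad T_{SP}\le\frac{80}{\lambda^2}\,wh\log_2^3\frac w\lambda .$$

*In particular, $T_{SP}=\mathcal O(wh\ln^3w)$ for fixed $\lambda$, uniformly in $h$.*

*Proof.* Put $L=\log_2(w/\lambda)\ge1$. The interval $[2L/\lambda,\,4L/\lambda]$ has length at least $2$, so it contains an odd integer $z$. We have $\log_2(wz)\le L+2+\log_2L\le4L$, and hence

$$2\log_2(wz)+13\le21L<12\lambda z.$$

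Thus $\widehat w$ exists and $\widehat w\le z$. By (7), $T_{SP}\le whz^2\lceil\log_2(wz)\rceil\le wh\,(4L/\lambda)^2\cdot5L$. The error bound is Theorem 1. ∎

## 5. Examples and discussion

The algorithm of Theorem 3 is unchanged from [5], and we refer to that paper for experiments. The two examples below can be checked by hand.

**Equality in Lemma 1.** Let $q$ be even and $t=x=(2^q-1)/3$. The walk alternates between $\frac13$ and $\frac23$, so (6) is an equality at every step. The digits of $t$ select exactly the $q/2$ upward steps, and the error is $q/6$. This is the extremal example of [9]. For $q=4$ it reads $P_{16,5}(5)=1$ and $l_{16,5}(5)=\frac53$.

**Tall superpixels.** Take $w=3$, $h=4$, $\widehat w=1$, $\widehat h=3$ and $\lambda=1$. Both sides of the superpixel are odd and (1) holds, so all hypotheses of [5, Theorem 4.1] are met. For $(t,s)=(2,0)$ we get $\widehat y(X)=3X+1$, $\widehat s=1$ and $\widehat t=6$. Step 4 replaces $\widehat t$ by $6\bmod3=0$ and sums along the bottom row. The error at $x=2$ is then $2>\lambda+\frac12$, even if measured cyclically.

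So the alternative in the hypothesis of Theorem 1 cannot be dropped. The unreduced variant reproduces this line exactly, although in general it needs one call of $FHT2DT$ for each shear $m$ that occurs. Square superpixels, and hence the main result of [5], are unaffected.

**Constants.** Lemma 2 has additive constant $1$, where [5] uses $\frac7{12}$. The loss is recovered in Theorem 1: an integer row lies within $(\widehat h-1)/2$ of the centre of its superpixel, whereas [5] allows $\widehat h/2$. As a result, the constant $13$ in (1) can be replaced by $12$ in the accuracy statement, and $\widehat h$ need not be odd.

## 6. Conclusion

With the square superpixel chosen in [5], $FHT2SP$ has error below $\lambda+\frac12$ and uses $\mathcal O(wh\ln^3w)$ additions for fixed $\lambda\in(0,1]$. We have derived this from inequality (6), one induction on the width, and a count of recursion levels. The accuracy argument covers every superpixel of odd width with its central column filled, provided that the slope is left unreduced when the superpixel is taller than it is wide.
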